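# Smoothing and Excessive Gap Methods with Core Numbers in Place of Degrees for an Optimization Problem in VLSI Placement

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider minimizing the half-perimeter wirelength of a circuit with $n$ cells and $m$ nets, plus $\lambda$ times the squared distance to a given point of the placement region. The duality gap bound of Chen, Cui and Zhu for this problem is proportional to the largest cell degree. We replace the degrees by the core numbers $\kappa_i$ of the cells, which are never larger and can stay bounded while the degrees grow. After $O(k)$ explicit iterations of linear cost, our deterministic algorithm has duality gap $O(\min\{\sum_i\kappa_i^2,\kappa m\}/(\lambda k^2))$, where $\kappa=\max_i\kappa_i$. At the same time, every cell is within $O(\kappa\log n/(\lambda k))$ of its optimal position. The algorithm is local. For $\log n\lesssim k\lesssim\sqrt n$, both estimates are optimal up to constants among deterministic local methods, in the worst case over circuits that may have repeated nets. We do not improve the sequential running time of flow-based solvers at high accuracy.

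**Keywords** VLSI · Global placement · Smoothing technique · Excessive gap technique · Core number · Local algorithm

## 1 Introduction

Nesterov's smoothing and excessive gap techniques [18, 19] apply to problems of the form

$$\min_{x\in X}\ \widehat f(x)+\max_{u\in Q}\langle Ax,u\rangle. \tag{1.1}$$

When $\widehat f$ is strongly convex, they reduce the duality gap at the rate $O(1/k^2)$. The constant in this rate depends on $A$, on $Q$, and on the prox-function chosen on $Q$. For a large problem, it can matter as much as the exponent.

An instance of (1.1) arises in very large-scale integrated (VLSI) circuit placement. A circuit is a hypergraph $(V,E)$ with $n$ cells, $m$ nets and $P=\sum_{e\in E}|e|$ pins. Every net has at least two cells, every cell lies on a net, and nets may be repeated. Placers such as SimPL [14] repeatedly shorten the wires while pulling each cell toward an anchor. For one coordinate direction, Chen, Cui and Zhu [4] model this step by

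$$\min_{x\in X}f(x)=\sum_{e\in E}f_e(x)+\lambda\|x-a\|_2^2,\qquad f_e(x)=\max_{i\in e}x_i-\min_{i\in e}x_i, \tag{1.2}$$

where $X=[0,W]^n$, $\lambda>0$, and $a\in X$ is the vector of anchors. Let $x^*$ be the minimizer, $\Phi$ the dual function, and $\Delta$ the largest cell degree. Their main result [4, Theorem 4.2 and Lemma 5.1] is the estimate

$$f(x)-\Phi(u)\le\frac{2\Delta\sum_{e}\ln(|e|(|e|-1))}{\lambda(k+1)(k+2)} \tag{1.3}$$

after $k$ iterations, each of cost $O(\sum_e|e|^2)$. A single cell of high degree thus weakens the bound for the whole circuit. Moreover, the error bound that (1.3) implies for an individual cell is no better than order $\sqrt{\Delta m}/(\lambda k)$.

Problem (1.2) is also the proximal problem of hypergraph total variation [11], and several other methods apply to it. Euclidean proximal steps [3, 11] remove the logarithms in (1.3) and the quadratic cost per net. Scaling by degrees, as in [15, 22], replaces $\Delta m$ by $\sum_i\deg_i^2$, which is still of order $m^2$ for a star. Linear rates are known [15, 21], but their iteration bounds grow polynomially with $n$. For the dense decomposition of a graph, a special case of (1.2), Harb et al. [10] obtain additive error $\varepsilon$ at every vertex in $O(\sqrt{\Delta m}/\varepsilon)$ iterations. Christiansen et al. [6] obtain relative error $\varepsilon$ in $O(\varepsilon^{-2}\log^2n)$ rounds with unbounded messages.

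Like the algorithm of [4], these methods are *local*: in one iteration, information crosses a bounded number of nets. Nonlocal methods include forest preconditioning [17] and sequential random coordinate descent [9, 20]. One can also reduce (1.2) to minimum cut problems [12] and use the almost-linear flow algorithm of [5] or the randomized near-linear algorithm of [25]. At high accuracy, the flow approach needs asymptotically less sequential time than ours. Our improvement concerns local methods.

To state it, let $\deg_U(j)$ be the number of nets that contain $j$ and another cell of $U$. The *core number* of cell $i$ is

$$\kappa_i=\max_{U\ni i}\ \min_{j\in U}\deg_U(j),\qquad\text{and}\qquad\kappa=\max_i\kappa_i.$$

In this paper we give a deterministic algorithm that uses $O(kP)$ arithmetic operations and comparisons and returns a feasible pair with

$$f(x)-\Phi(u)=O\!\left(\frac{\min\{\sum_i\kappa_i^2,\ \kappa m\}}{\lambda k^2}\right),\qquad \|x-x^*\|_\infty=O\!\left(\frac{\kappa\log n}{\lambda k}\right). \tag{1.4}$$

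Each $x_i$ depends only on the circuit and on the anchors within distance $O(k+\log n)$ of cell $i$. We prove matching worst-case lower bounds for deterministic local methods when $\log n\lesssim k\lesssim\sqrt n$.

Since $\kappa_i\le\deg_i$, the first estimate is, up to a constant, never worse than (1.3) or its degree-scaled form. If the nets are the edges of a simple graph, then $\kappa\le\sqrt{2m}$, so the worst-case numerator falls from $m^2$ to $m^{3/2}$. If the graph is also planar, then $\kappa\le5$, and the numerator falls from $m^2$ to $m$. The second estimate replaces $\sqrt{\Delta m}$ by $\kappa\log n$. We know of no earlier local method that attains either estimate for general circuits and anchors.

The first estimate comes from restricting the dual set and using a prox-function that couples the nets around a cell. The closest earlier idea is the grouping of edges into forests in [17]. The second estimate comes from a momentum method with a speed limit. Steps bounded in the maximum norm appear in [7, 23], and our analysis adapts De Giorgi's truncation argument [8] to a moving threshold.

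Section 2 fixes notation and arranges the cells in layers. Section 3 constructs the smoothed objective. The algorithm and its duality gap are treated in Sect. 4, the error of individual cells in Sect. 5, and the lower bounds in Sect. 6.

## 2 Notations and Basic Results

For $x\in\mathbb R^n$, let $x_e$ be its restriction to $e$, let $x_+$ be its positive part, and let $x[i\leftarrow\xi]$ be $x$ with its $i$th entry replaced by $\xi$. The all-ones vector is $\mathbf 1$, and $\Pi_Y$ is the projection onto a box $Y$. Put $Ax=(x_e)_{e\in E}$, so that $(A^Tu)_i=\sum_{e\ni i}u_{e,i}$.

Let $Q_e$ be the set of differences $p-q$ of probability vectors on $e$, and let $Q=\prod_eQ_e$. Each $u_e\in Q_e$ has sum zero, entries in $[-1,1]$, and $\|u_e\|_2^2\le2$. We have $f_e(x)=\max_{u_e\in Q_e}\langle u_e,x_e\rangle$. The maximizers form $\partial f_e(x)$. They are the vectors $p-q$ with $p$ supported on the rightmost cells of $e$ and $q$ on the leftmost cells.

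For a box $Y$, define

$$\mathcal L(x,u)=\lambda\|x-a\|_2^2+\langle Ax,u\rangle,\qquad\Phi_Y(u)=\min_{x\in Y}\mathcal L(x,u).$$

The minimum is attained at $x_Y(u)=\Pi_Y(a-A^Tu/(2\lambda))$. The function $\Phi=\Phi_X$ is the dual function of [4], written with one variable per pin.

Since $a\in X$, projection onto $X$ does not increase $f$. Hence $x^*$ minimizes $f$ on $\mathbb R^n$, and there is $u^*\in Q$ with

$$u_e^*\in\partial f_e(x^*)\quad(e\in E),\qquad2\lambda(x^*-a)+A^Tu^*=0. \tag{2.1}$$

**Lemma 2.1** *Let $u_e\in\partial f_e(z)$, $u'_e\in\partial f_e(z')$ and $i\in e$. If $z_i'-z_i>z_j'-z_j$ for all other $j\in e$, then $u'_{e,i}\ge u_{e,i}$.*

*Proof* Write $u_e=p-q$ and $u'_e=p'-q'$ as above. If $p_i>0$, then $i$ is the only rightmost cell at $z'$, so $p_i'=1$. If $q_i'>0$, then $i$ is the only leftmost cell at $z$, so $q_i=1$. Thus $p_i'\ge p_i$ and $q_i'\le q_i$. ∎

A *layering* is an ordered partition $V_1,\dots,V_D$ of $V$ together with weights $\gamma_i\ge1$ such that:

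- the weights are constant on each layer and nondecreasing from one layer to the next;
- at most $\gamma_i$ nets contain both $i$ and another cell of the same or a later layer.

For a layering we write

$$\Gamma=\max_i\gamma_i,\qquad\Lambda=\min\Big\{\sum_i\gamma_i^2,\ \Gamma m\Big\}.$$

The next lemma adapts the peeling procedures of [16] and [1].

**Lemma 2.2** *Each of the following can be found in $O(P)$ operations:*

(a) *a layering with $\gamma_i\le\kappa_i$ for all $i$;*

(b) *a layering with $D\le1+\log_2n$, $\Gamma\le4\kappa$ and $\sum_i\gamma_i^2\le128\sum_i\kappa_i^2$.*

*Proof* (a) Start with $U=V$. Repeatedly delete a cell that minimizes $\deg_U$, and make it the next layer. Let its weight be the largest minimum seen so far. This weight is the minimum degree of a set containing the cell, so it is at most the core number.

(b) In the order from (a), each cell of $e\cap U$ except the last is followed by another cell of $e$. Hence every $U\subseteq V$ satisfies

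$$\sum_{j\in U}\deg_U(j)\le2\sum_e(|e\cap U|-1)_+\le2\sum_{j\in U}\kappa_j. \tag{2.2}$$

Put $U_1=V$. Let $V_r$ consist of the $\lceil|U_r|/2\rceil$ cells of $U_r$ with smallest $\deg_{U_r}$, and let $t_r$ be the largest of these degrees. Give $V_r$ the weight $\max_{q\le r}t_q$, and put $U_{r+1}=U_r\setminus V_r$. This is a layering with $D\le1+\log_2n$.

Let $M_N$ be the mean of the $N$ largest core numbers. At least half the cells of $U_r$ have $\deg_{U_r}\ge t_r$, so (2.2) gives $t_r\le4M_{|U_r|}\le4\kappa$. Since $M_N$ is nonincreasing, Hardy's inequality yields

$$\sum_i\gamma_i^2\le\sum_r|U_r|t_r^2\le32\sum_r|V_r|M_{|U_r|}^2\le32\sum_{N=1}^nM_N^2\le128\sum_i\kappa_i^2.$$

In both procedures, a net changes a degree counter only once, when a single cell of it remains. Buckets in (a) and median selection in (b) therefore give linear time. ∎

Fix a layering. In each net, choose a cell of the latest layer as its *head*, and call the other cells its *tails*. Cell $j$ is a tail of at most $\gamma_j$ nets. Let $E_i$ be the set of nets with head $i$. Let $E_i'\subseteq E_i$ contain those nets whose tails all lie in earlier layers than $i$. At most $\gamma_i$ nets containing $i$ lie outside $E_i'$.

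## 3 Objective and Dual Functions

In this section we first locate $x^*$ roughly. We then use this information to restrict the dual set and to define a prox-function.

### 3.1 Restricting the Dual Set

Going once through the layers in order, define

$$x_i^\circ=\arg\min_{\xi\in\mathbb R}\Big\{\lambda(\xi-a_i)^2+\sum_{e\in E_i'}f_e(x^\circ[i\leftarrow\xi])\Big\},\qquad c_i=2\lambda(x_i^\circ-a_i).$$

The right-hand side involves only entries that are already known. The sets $E_i'$ are disjoint, so optimality gives vectors $u_e^\circ\in\partial f_e(x^\circ)$ with

$$c_i+\sum_{e\in E_i'}u^\circ_{e,i}=0\qquad(i\in V). \tag{3.1}$$

For the remaining nets, choose any $u^\circ_e\in\partial f_e(x^\circ)$. By (3.1), $|c_i|\le|E_i|$. Define

$$y_i(u)=c_i+\sum_{e\in E_i}u_{e,i},\qquad\widetilde Q=\{u\in Q:\ |y_i(u)|\le2\gamma_i\text{ for all }i\},$$

$$B=\{x:\ |x_i-x_i^\circ|\le\gamma_i/(2\lambda)\text{ for all }i\}.$$

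**Lemma 3.1** *We have $x^*\in B$ and $u^*,u^\circ\in\widetilde Q$.*

*Proof* We use induction on the layers. Suppose that $x_i^\circ-x_i^*>\gamma_i/(2\lambda)$. Every cell $j$ of an earlier layer has $x_j^\circ-x_j^*\le\gamma_j/(2\lambda)\le\gamma_i/(2\lambda)$. Lemma 2.1 therefore gives $u^\circ_{e,i}\ge u^*_{e,i}$ for $e\in E_i'$. By (3.1) and (2.1),

$$0\ge c_i+\sum_{e\in E_i'}u^*_{e,i}=2\lambda(x_i^\circ-x_i^*)-\sum_{e\ni i,\ e\notin E_i'}u^*_{e,i}>\gamma_i-\gamma_i,$$

a contradiction. The other sign is symmetric, so $x^*\in B$.

By (2.1) again,

$$y_i(u^*)=2\lambda(x_i^\circ-x_i^*)-\sum_{e\ni i,\ e\notin E_i}u^*_{e,i},$$

which has absolute value at most $2\gamma_i$. Finally, (3.1) gives $|y_i(u^\circ)|\le\gamma_i$. ∎

Put $h_0(x)=\max_{u\in\widetilde Q}\langle Ax,u\rangle$ and $F_0(x)=\lambda\|x-a\|_2^2+h_0(x)$. By Lemma 3.1 and (2.1),

$$f(x^*)\le\mathcal L(x,u^*)\le F_0(x)\le f(x). \tag{3.2}$$

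The difference $f(x)-F_0(x)$ can be large when a cell of high degree is slightly misplaced, so we need a correction step. Given $x$, let

$$\psi_i(\xi)=\sum_{e\in E_i}f_e(x[i\leftarrow\xi])+c_i(\xi-x_i)+2\gamma_i|\xi-x_i|.$$

This function is convex, and it is coercive because $|c_i|\le|E_i|$. Let $T(x)_i$ be its minimizer nearest to $x_i$.

**Lemma 3.2** *If $x\in B$, then $f(T(x))\le F_0(x)$ and $\|T(x)-x^*\|_\infty\le\|x-x^*\|_\infty$.*

*Proof* Consider any $z$ and $u\in\widetilde Q$ with $u_e\in\partial f_e(z)$ for all $e$. Take radii $R_j\ge|x_j-z_j|$ such that no tail has a larger radius than its head. For $\xi>z_i+R_i$, Lemma 2.1 shows that every slope of $\psi_i$ at $\xi$ is at least $y_i(u)+2\gamma_i\ge0$. Likewise, the slopes are nonpositive for $\xi<z_i-R_i$. So the interval $[z_i-R_i,z_i+R_i]$ contains a minimizer. It also contains $x_i$, and therefore it contains $T(x)_i$.

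Taking $(z,u)=(x^*,u^*)$ and $R_j=\|x-x^*\|_\infty$ proves the second claim. Taking $(z,u)=(x^\circ,u^\circ)$ and $R_j=\gamma_j/(2\lambda)$ shows that $x'=T(x)$ lies in $B$.

Next, write

$$\psi_i(\xi)=\max_{u\in Q,\ |y|\le2\gamma_i}\Big\{\sum_{e\in E_i}\langle u_e,x_e\rangle+(\xi-x_i)(y_i(u)-y)\Big\}.$$

Linear programming duality gives $\sum_i\psi_i(x_i')=h_0(x)$. Since $x,x'\in B$,

$$\lambda(x_i'-a_i)^2-\lambda(x_i-a_i)^2\le c_i(x_i'-x_i)+\gamma_i|x_i'-x_i|.$$

Moving the tails of all nets from $x$ to $x'$ adds at most $\sum_j\gamma_j|x_j'-x_j|$ to the wirelength. Adding these estimates gives $f(x')\le\lambda\|x-a\|_2^2+\sum_i\psi_i(x_i')=F_0(x)$. ∎

### 3.2 Smoothing the Objective Function

We use the prox-function

$$d(u)=\frac12\sum_e\ \sum_{j\text{ tail of }e}\gamma_ju_{e,j}^2+\frac14\sum_iy_i(u)^2.$$

On the vectors $\delta$ that have sum zero on every net, its Hessian defines the norm

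$$\|\delta\|_d^2=\sum_e\ \sum_{j\text{ tail of }e}\gamma_j\delta_{e,j}^2+\frac12\sum_i\Big(\sum_{e\in E_i}\delta_{e,i}\Big)^2.$$

Thus $d$ is strongly convex with parameter $1$ in this norm. For $\mu>0$, put

$$h_\mu(x)=\max_{u\in\widetilde Q}\{\langle Ax,u\rangle-\mu d(u)\},\qquad F_\mu(x)=\lambda\|x-a\|_2^2+h_\mu(x),$$

and denote the maximizer by $u_\mu(x)$.

**Lemma 3.3** *We have $0\le d\le2\Lambda$ on $\widetilde Q$, and $\|A^T\delta\|_2^2\le3\|\delta\|_d^2$. With $L=3/(2\lambda)$, every box $Y$ and all $u,u'\in\widetilde Q$ satisfy*

$$\Phi_Y(u')\ge\mathcal L(x_Y(u),u')-\frac L2\|u'-u\|_d^2. \tag{3.3}$$

*Proof* The first term of $d$ is at most $\frac12\sum_j\gamma_j^2$, and it is also at most $\Gamma m$. Since $|y_i(u)|\le2\min\{\gamma_i,|E_i|\}$, the second term is at most $\Lambda$.

Cell $i$ is a tail of at most $\gamma_i$ nets, so the Cauchy–Schwarz inequality gives

$$(A^T\delta)_i^2\le(2+1)\Big[\frac12\Big(\sum_{e\in E_i}\delta_{e,i}\Big)^2+\gamma_i\sum_{e\ni i,\ e\notin E_i}\delta_{e,i}^2\Big].$$

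Summing over $i$ proves the norm bound.

Let $\widehat x=x_Y(u)$. For $x\in Y$, strong convexity gives $\mathcal L(x,u)\ge\mathcal L(\widehat x,u)+\lambda\|x-\widehat x\|_2^2$. Hence

$$\mathcal L(x,u')-\mathcal L(\widehat x,u')\ge\lambda\|x-\widehat x\|_2^2+\langle x-\widehat x,A^T(u'-u)\rangle\ge-\frac{\|A^T(u'-u)\|_2^2}{4\lambda},$$

and (3.3) follows. ∎

By the norm bound and Nesterov's smoothing theorem [18, Theorem 1], $h_\mu$ is convex and its gradient $A^Tu_\mu(x)$ is $(3/\mu)$-Lipschitz.

We call $y_j(u)$, together with the numbers $u_{e,j}$ for which $j$ is a tail of $e$, the *forces on cell $j$*. Their sum is $(A^Tu)_j+c_j$. In particular, the sum of all forces is $\sum_jc_j$ for every $u\in Q$.

The forces of $u_\mu(x)$ have an explicit form. For $e\in E_i$, define $\alpha_e$ and $\beta_e$ by

$$\sum_{j\in e\setminus\{i\}}\frac{(x_j-\alpha_e)_+}{\gamma_j}=\mu=\sum_{j\in e\setminus\{i\}}\frac{(\beta_e-x_j)_+}{\gamma_j}. \tag{3.4}$$

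For $\xi\in\mathbb R$ and each tail $j$ of $e$, put

$$u_{e,j}(\xi)=\frac{(x_j-\max\{\alpha_e,\xi\})_+-(\min\{\beta_e,\xi\}-x_j)_+}{\mu\gamma_j},\qquad\eta_i(\xi)=\Pi_{[-2\gamma_i,2\gamma_i]}\Big(\frac{2(x_i-\xi)}\mu\Big). \tag{3.5}$$

Let $\xi_i$ be the largest solution of

$$\eta_i(\xi)+\sum_{e\in E_i}\ \sum_{j\in e\setminus\{i\}}u_{e,j}(\xi)=c_i. \tag{3.6}$$

It exists because the left-hand side is continuous and nonincreasing, with limits $\pm(|E_i|+2\gamma_i)$.

**Lemma 3.4** *The forces of $u_\mu(x)$ are given by (3.5) at $\xi=\xi_i$, and $u_\mu(x)$ can be computed in $O(P)$ operations. If $x\le x'$ and $x_j=x_j'$, then no force on $j$ is larger at $x'$ than at $x$.*

*Proof* For $e\in E_i$, the positive and negative parts of the tail forces in (3.5) have total masses

$$s_e^+=\min\Big\{1,\sum_{j\in e\setminus\{i\}}\frac{(x_j-\xi)_+}{\mu\gamma_j}\Big\},\qquad s_e^-=\min\Big\{1,\sum_{j\in e\setminus\{i\}}\frac{(\xi-x_j)_+}{\mu\gamma_j}\Big\}. \tag{3.7}$$

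Take $\xi=\xi_i$ and set $u_{e,i}=s_e^--s_e^+$. Then $u_e=p-q$, where $p$ and $q$ extend these two parts by placing the masses $1-s_e^+$ and $1-s_e^-$ at the head. By (3.6), $y_i(u)=\eta_i(\xi_i)$. Hence $u\in\widetilde Q$.

Define $z_{e,i}=\xi_i$, and $z_{e,j}=x_j-\mu\gamma_ju_{e,j}$ for the tails. Then $z_{e,j}$ is the projection of $x_j$ onto $[\min\{\beta_e,\xi_i\},\max\{\alpha_e,\xi_i\}]$. If $s_e^+<1$ then $\xi_i>\alpha_e$, and if $s_e^-<1$ then $\xi_i<\beta_e$. So $p$ is supported on the largest entries of $z_e$, and $q$ on the smallest. Thus $u_e$ maximizes $\langle z_e,\cdot\rangle$ on $Q_e$.

For $u'\in\widetilde Q$, the derivative of $\langle Ax,\cdot\rangle-\mu d$ at $u$ in the direction $u'-u$ equals

$$\sum_e\langle z_e,u_e'-u_e\rangle+\sum_i\Big(x_i-\xi_i-\frac\mu2y_i(u)\Big)\big(y_i(u')-y_i(u)\big).$$

The first sum is nonpositive by the preceding paragraph. The second is nonpositive because $\eta_i$ is a projection. Hence $u=u_\mu(x)$.

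Each of (3.4) and (3.6) is a monotone piecewise linear equation in one variable, with a bounded number of breakpoints per term. Such an equation is solved in linear time by repeatedly testing the median of the remaining breakpoints [2].

Finally, $\alpha_e$ and $\beta_e$ are nondecreasing in $x$. By (3.7), so is the left-hand side of (3.6), and hence so is $\xi_i$. The last claim now follows from (3.5). ∎

The same median method computes $x^\circ$ and $T(x)$ in $O(P)$ operations.

### 3.3 Excessive Gap Condition

Following [19], we say that $\overline x\in Y$ and $\overline u\in\widetilde Q$ satisfy the excessive gap condition with parameter $\mu$ if

$$F_\mu(\overline x)\le\Phi_Y(\overline u). \tag{3.8}$$

Since $d\le2\Lambda$, this implies

$$F_0(\overline x)-\Phi_Y(\overline u)\le2\Lambda\mu. \tag{3.9}$$

**Lemma 3.5** *Condition (3.8) holds for $\mu=2L$, $\overline x=x_Y(u_\mu(0))$ and $\overline u=u_\mu(\overline x)$.*

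*Proof* The point $u_\mu(0)$ minimizes $d$ on $\widetilde Q$, so $d(\overline u)\ge\frac12\|\overline u-u_\mu(0)\|_d^2$. By (3.3), $F_\mu(\overline x)=\mathcal L(\overline x,\overline u)-\mu d(\overline u)\le\Phi_Y(\overline u)$. ∎

## 4 Algorithm

The next step is a standard variant of the excessive gap update, with one new maximization per iteration (see [19, 24]). We include the short proof.

**Theorem 4.1** *Let $\overline x,\overline u$ satisfy (3.8) with parameter $\mu$. Let $\tau\in(0,1)$ satisfy $\mu_+:=(1-\tau)\mu\ge L\tau^2$, and put*

$$\begin{aligned}\widehat u&=(1-\tau)\overline u+\tau u_\mu(\overline x),\\ \overline x_+&=(1-\tau)\overline x+\tau x_Y(\widehat u),\\ \overline u_+&=(1-\tau)\overline u+\tau u_{\mu_+}(\overline x_+).\end{aligned} \tag{4.1}$$

*Then the new pair $\overline x_+,\overline u_+$ satisfies (3.8) with parameter $\mu_+$.*

*Proof* Write $u=u_\mu(\overline x)$, $u'=u_{\mu_+}(\overline x_+)$ and $\widehat x=x_Y(\widehat u)$. Convexity in $x$ gives

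$$F_{\mu_+}(\overline x_+)\le(1-\tau)\big[\mathcal L(\overline x,u')-\mu d(u')\big]+\tau\mathcal L(\widehat x,u').$$

By strong concavity, the bracket is at most $F_\mu(\overline x)-\frac\mu2\|u'-u\|_d^2$. Also, $F_\mu(\overline x)\le\Phi_Y(\overline u)\le\mathcal L(\widehat x,\overline u)$. Since $\overline u_+-\widehat u=\tau(u'-u)$, we obtain

$$F_{\mu_+}(\overline x_+)\le\mathcal L(\widehat x,\overline u_+)-\frac{\mu_+}{2\tau^2}\|\overline u_+-\widehat u\|_d^2\le\Phi_Y(\overline u_+),$$

where the last step is (3.3). ∎

**Algorithm 1**

*Input:* a box $Y$ and an integer $k\ge1$.

*Initialization:* choose $\mu,\overline x,\overline u$ as in Lemma 3.5.

*Iterations:* for $t=0,\dots,k-1$, apply (4.1) with $\tau=2/(t+3)$, and replace $(\mu,\overline x,\overline u)$ by $(\mu_+,\overline x_+,\overline u_+)$.

**Theorem 4.2** *Let $Y\subseteq B$ be a box containing $x^*$, for example $Y=B$. Let $\overline x$ be the primal output of Algorithm 1 on $Y$, and let $u$ be its dual output on $X$. Then $x=\Pi_X(T(\overline x))$ and $u$ are computed in $O(kP)$ operations, and*

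$$0\le f(x)-\Phi(u)\le\frac{24\Lambda}{\lambda(k+1)(k+2)}. \tag{4.2}$$

*With the layering of Lemma 2.2(a), $\Lambda\le\min\{\sum_i\kappa_i^2,\kappa m\}$.*

*Proof* After $t$ iterations the parameter is $\mu_t=4L/((t+1)(t+2))$. Hence $\mu_{t+1}\ge4L/(t+3)^2$, and Theorem 4.1 applies at every step. By (3.9), each run ends with gap at most

$$\varepsilon=\frac{12\Lambda}{\lambda(k+1)(k+2)}.$$

In the run on $Y$, we have $\Phi_Y(\overline u)\le f(x^*)$ because $x^*\in Y$. Lemma 3.2 then gives $f(x)\le F_0(\overline x)\le f(x^*)+\varepsilon$. In the run on $X$, (3.2) gives $\Phi(u)\ge f(x^*)-\varepsilon$. Subtracting proves the upper bound, and the lower bound is weak duality. The cost follows from Lemma 3.4. ∎

## 5 Speeding Up the Convergence of Individual Cells

A small duality gap still allows the error to concentrate on a few cells. To prevent this, we first compute a small box containing $x^*$, and then use it as $Y$ in Theorem 4.2. Put $R_j=2^{-j}\Gamma/(2\lambda)$.

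**Algorithm 2**

*Input:* integers $k\ge1$ and $s\ge2$.

*Initialization:* set $x=x^\circ$ and $J=\max\{0,\lfloor\log_2(k/(6750s))\rfloor\}$.

*Iterations:* for each stage $j=0,\dots,J-1$:

1. Set $\ell=s(J-j)$, $K=3375\cdot2^j\ell$, $\nu=3R_j/(4K)$, $\mu=\nu/\Gamma$ and $v=0$.
2. Repeat $K$ times:

$$v\leftarrow\Pi_{[-1,1]^n}\Big(v-\frac{\nabla F_\mu(x+\nu v)}{3\Gamma}\Big),\qquad x\leftarrow x+\nu v.$$

No cell moves by more than $\nu$ in one step. If a threshold on the error falls by exactly $\nu$ per step, each cell can therefore cross it at most once. The analysis charges a small amount of energy to each crossing.

For $\mu\ge0$, define

$$H_\mu(w)=\frac{h_\mu(x^*+w)-h_\mu(x^*)-\langle A^Tu^*,w\rangle}{3\Gamma},\qquad\sigma=\frac{2\lambda}{3\Gamma}.$$

By (2.1), for $\mu>0$,

$$\frac{\nabla F_\mu(x^*+w)}{3\Gamma}=\sigma w+\nabla H_\mu(w). \tag{5.1}$$

**Lemma 5.1** *Let $\mu>0$ and $\nu=\Gamma\mu$.*

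(a) *$H_\mu$ is convex, is unchanged by adding multiples of $\mathbf 1$, and is $2$-Lipschitz in each coordinate. Its gradient is $(1/\nu)$-Lipschitz.*

(b) *If $w\le w'$ and $w_i=w_i'$, then $\partial_iH_\mu(w)\ge\partial_iH_\mu(w')$.*

(c) *If $w\ge0$ vanishes outside $S$, then $|H_\mu(w)-H_0(w)|\le4\nu|S|$.*

(d) *$H_0\ge0$, and $H_0((w-r\mathbf 1)_+)$ is nonincreasing in $r$.*

*Proof* Between any two points of $\widetilde Q$, the absolute changes of the forces on one cell sum to at most $6\Gamma$. Together with $\langle A\mathbf 1,u\rangle=0$ and the smoothness of $h_\mu$, this proves (a). Part (b) follows from Lemma 3.4.

For (c), differentiation with respect to the smoothing parameter gives

$$h_0(x)-h_\mu(x)=\int_0^\mu d(u_\theta(x))\,\mathrm d\theta.$$

Compare $u_\theta(x^*+w)$ with $u_\theta(x^*)$. The forces on cells of $S$ change by at most $6\Gamma|S|$ in $l_1$-norm. By Lemma 3.4, none of the other forces increases. Since the sum of all forces is constant, the total change is at most $12\Gamma|S|$ in $l_1$-norm. The partial derivatives of $d$ with respect to the forces are bounded by $\Gamma$, so $d$ changes by at most $12\Gamma^2|S|$. Integrating and dividing by $3\Gamma$ proves (c).

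For (d), note that $u^*$ attains the maximum defining $h_0(x^*)$, so $H_0\ge0$. Let $\vee$ and $\wedge$ denote the entrywise maximum and minimum. Integrating (b) in the direction $(w-w')_+$ and letting $\mu\to0$ gives

$$H_0(w\vee w')+H_0(w\wedge w')\le H_0(w)+H_0(w').$$

With $w'=r\mathbf 1$, this yields $H_0((w-r\mathbf 1)_+)=H_0(w\vee r\mathbf 1)\le H_0(w)$. Applying this to $w\vee r'\mathbf 1$ for $r'<r$ proves the monotonicity. ∎

We measure the part of an error vector $w$ above the level $r$ by

$$G_j(w,r)=H_0((w-r\mathbf 1)_+)+\frac{\sigma R_j}5\,\|(w-r\mathbf 1)_+\|_1.$$

This quantity is nonnegative, and it is nonincreasing in both $r$ and $j$.

**Lemma 5.2** *Let $w$ and $w'$ be the values of $x-x^*$ before and after stage $j$. Then*

$$G_j(w',R_j/2)\le\tfrac43\,G_j(w,R_j)+18\nu n4^{-\ell}.$$

*Proof* Write $R=R_j$, $G=G_j$ and $\varphi=\sigma R/5$. Since $\sigma R=2^{-j}/3$, we have

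$$\nu=\frac{\sigma R^2}{1500\ell},\qquad K\nu=\frac{3R}4,\qquad\varphi\le\frac12,\qquad\sigma\Big(\frac R4-2\nu\Big)\ge\varphi.$$

We first show that every $r\ge R/4$ satisfies

$$G(w',r)\le G(w,R)+18\nu\,\big|\{i:w_i'>r-2\nu\}\big|. \tag{5.2}$$

Let $x^t,v^t$, for $0\le t\le K$, be the iterates of the stage. Put

$$z^t=x^t-x^*-(r+(K-t)\nu)\mathbf 1,\qquad b^t=v^t+\mathbf 1\in[0,2]^n,\qquad S_t=\{i:z_i^t>-2\nu\}.$$

Then $z^{t+1}=z^t+\nu b^{t+1}$, so $S_t\subseteq S_{t+1}$. Let $z|_S$ denote $z$ with its entries outside $S$ set to zero, and define

$$\mathcal E_t(S)=H_\mu(z^t|_S)+\varphi\sum_{i\in S}z_i^t+\frac\nu2\sum_{i\in S}(b_i^t)^2.$$

Fix $t<K$, and write $S=S_t$ and $\pi=z^t+\nu b^t$. Let $g=\nabla F_\mu(x^t+\nu v^t)/(3\Gamma)$. By (5.1) and Lemma 5.1(a),

$$g=\sigma\big(\pi+(r+(K-t-1)\nu)\mathbf 1\big)+\nabla H_\mu(\pi).$$

Outside $S$ we have $\pi_i\le0$, so $\pi\le\pi|_S$. On $S$ we have $\pi_i>-2\nu$. Lemma 5.1(b) therefore gives

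$$g_i\ge\varphi+\partial_iH_\mu(\pi|_S)\qquad(i\in S). \tag{5.3}$$

Convexity and smoothness at the point $\pi|_S$ give

$$H_\mu(z^{t+1}|_S)\le H_\mu(z^t|_S)+\nu\sum_{i\in S}\partial_iH_\mu(\pi|_S)\,b_i^{t+1}+\frac\nu2\sum_{i\in S}(b_i^{t+1}-b_i^t)^2. \tag{5.4}$$

Moreover, $b_i^{t+1}=\Pi_{[0,2]}(b_i^t-g_i)$. The projection inequality, tested at $0$, reads

$$g_ib_i^{t+1}\le\tfrac12(b_i^t)^2-\tfrac12(b_i^{t+1})^2-\tfrac12(b_i^{t+1}-b_i^t)^2. \tag{5.5}$$

Since $b^{t+1}\ge0$, inequalities (5.3)–(5.5) imply $\mathcal E_{t+1}(S_t)\le\mathcal E_t(S_t)$.

A cell $i\in S_{t+1}\setminus S_t$ has $-2\nu<z_i^{t+1}\le0$. Adding it to the set increases the three terms of $\mathcal E_{t+1}$ by at most $4\nu$, $0$ and $2\nu$. Each cell is added at most once, so

$$\mathcal E_K(S_K)\le\mathcal E_0(S_0)+6\nu|S_K\setminus S_0|.$$

The vectors $z^t|_{S_t}$ and $(z^t)_+$ vanish outside $S_t$ and differ by at most $2\nu$ in each entry. By Lemma 5.1(a), Lemma 5.1(c) and $b^0=\mathbf 1$,

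$$\mathcal E_0(S_0)\le G(w,r+K\nu)+9\nu|S_0|,\qquad\mathcal E_K(S_K)\ge G(w',r)-9\nu|S_K|.$$

Since $r+K\nu\ge R$, the last three inequalities prove (5.2).

Now put $\delta=R/(4\ell)$ and $r_q=R/4+q\delta$ for $0\le q\le\ell$. For $q\ge1$, a cell with $w_i'>r_q-2\nu$ contributes at least $\varphi(\delta-2\nu)$ to $G(w',r_{q-1})$. This is at least $74\nu$, because $\varphi\delta=75\nu$. Hence (5.2) gives

$$G(w',r_0)\le G(w,R)+18\nu n,\qquad G(w',r_q)\le G(w,R)+\tfrac14G(w',r_{q-1}).$$

Iterating up to $r_\ell=R/2$ proves the lemma. ∎

**Theorem 5.3** *Algorithm 2 evaluates at most $k$ gradients, and $R_J\le6750\,s\Gamma/(\lambda k)$. Its output $\widehat x$ satisfies*

$$\big|\{i:|\widehat x_i-x_i^*|>2R_J\}\big|\le4^{-s}n,\qquad\Big(\frac1n\sum_i|\widehat x_i-x_i^*|^s\Big)^{1/s}\le5R_J.$$

*Proof* If $J\ge1$, the number of gradients is $3375s\sum_{j<J}(J-j)2^j\le6750s2^J\le k$. The bound on $R_J$ follows from $2^J>k/(13500s)$.

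Let $w^j$ be the error after $j$ stages, and put $\varepsilon_j=G_j(w^j,R_j)/(\sigma R_j^2n)$. Lemma 3.1 gives $\varepsilon_0=0$, and Lemma 5.2 gives

$$\varepsilon_{j+1}\le\tfrac{16}3\varepsilon_j+\tfrac1{20}4^{-s(J-j)}.$$

Since $s\ge2$, induction yields $\varepsilon_j\le\frac1{10}4^{-s(J-j+1)}$. Each cell with $w_i^j>2R_j$ contributes at least $\sigma R_j^2/5$ to $G_j(w^j,R_j)$. So there are at most $5\varepsilon_jn$ such cells.

Reflecting the problem through the origin reflects $x^*$, $x^\circ$ and all iterates, so the same count holds for negative errors. Therefore

$$\big|\{i:|w_i^j|>2R_j\}\big|\le4^{-s(J-j+1)}n.$$

The case $j=J$ is the first claim.

Stages $j,\dots,J-1$ move each cell by at most $\frac32R_j$ in total. Hence at most $4^{-s(J-j+1)}n$ cells have $|w_i^J|>\frac72R_j$, and no cell has $|w_i^J|>\frac72R_0$. It follows that

$$\frac1n\sum_i|w_i^J|^s\le\big(\tfrac72R_J\big)^s\Big(1+\sum_{q\ge1}2^{sq}4^{-sq}\Big)\le(5R_J)^s.\qquad∎$$

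The *distance* between two cells is the least number of nets in a chain joining them. A deterministic method is *$r$-local* if its output $x_i$ depends only on the circuit, on $\lambda$ and $W$, and on the anchors within distance $r$ of $i$. This definition permits any preprocessing of the circuit, any local computation, and messages of any size.

**Theorem 5.4** *For every circuit, every $a\in X$ and every $k\ge1$, a deterministic $O(k+\log n)$-local method computes $x\in X$ and $u\in Q$ satisfying both estimates in (1.4), using $O(kP)$ operations.*

*Proof* Use the layering of Lemma 2.2(b), and run Algorithm 2 with $s=1+\lceil\log_4n\rceil$. Since $4^{-s}n<1$, the box

$$Y=B\cap\{z:\|z-\widehat x\|_\infty\le2R_J\}$$

contains $x^*$. Apply Theorem 4.2 to this box. The gap estimate follows from (4.2) and Lemma 2.2(b). Since $\overline x\in Y$, Lemma 3.2 gives

$$\|x-x^*\|_\infty\le\|\overline x-x^*\|_\infty\le4R_J=O\Big(\frac{\kappa\log n}{\lambda k}\Big).$$

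The computation of $x^\circ$ carries information over distance less than $D\le1+\log_2n$. Each of the $O(k)$ evaluations of $u_\mu$ carries it over distance at most $2$, and $T$ carries it over distance at most $1$. ∎

## 6 Lower Bounds

We use the usual indistinguishability argument for local methods; see [13] for a lower bound of this kind in total variation minimization. Our circuits are slowly branching trees.

**Theorem 6.1** *Let $\kappa\ge1$, $1\le s\le r$ and $n\ge8r2^s$ be integers, and let $W\ge2\kappa/\lambda$. There is a circuit with $n$ cells, all of core number $\kappa$, with the following property. For every deterministic $r$-local method there is $a\in X$ for which at least $2^{-s}n/12$ cells satisfy*

$$|x_i-x_i^*|\ge\frac{\kappa s}{8\lambda r}.$$

*Proof* Put $\ell=\lceil r/s\rceil\le2r/s$. Take a complete binary tree with $2^s$ leaves, and replace each node by a path of $\ell$ *inner* cells. Join the bottom of each path to the tops of the paths of its children. Attach one *terminal* cell below each leaf path. Finally, replace every edge by $\kappa$ identical two-pin nets.

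This component has $N=\ell(2^{s+1}-1)$ inner cells and at most $3\ell2^s$ cells in all. All its core numbers equal $\kappa$.

Measure positions from $W/2$, and put $\theta=\kappa/(2\lambda)$. Give the inner cells anchor $0$ and the terminals anchor $2\theta$. We claim that $x^*$ equals $\theta$ on the terminals and $b=\theta2^s/N\le\theta$ on all inner cells.

To verify (2.1), let each net at a terminal take the value $1$ at the terminal and $-1$ at its other cell. This satisfies (2.1) at the terminals, and the equations for the inner cells then sum to zero. Consider an inner edge with $2^j$ terminals and $N'$ inner cells below it. The equations require the values of its $\kappa$ nets at the lower cell to sum to $\kappa(2^j-2^sN'/N)$. Since

$$\ell(2^{j+1}-2)<N'\le\ell(2^{j+1}-1),$$

this number lies in $[0,\kappa]$. Dividing it equally among the $\kappa$ nets gives valid subgradients, which proves the claim. Note that

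$$b\ge\frac\theta{2\ell}\ge\frac{\kappa s}{8\lambda r}.$$

If the terminal anchors are $-2\theta$ instead, the inner cells have optimal position $-b$. The cells of the root path are at distance more than $s\ell\ge r$ from every terminal, so the method gives them the same positions in both cases. For one of the two signs, at least $\ell/2$ of them have error at least $b$. They form a fraction at least $2^{-s}/6$ of the component.

Since $n\ge8r2^s$, disjoint copies of the component can cover at least $n/2$ cells while leaving at least two cells over. Join the leftover cells in a path whose nets are repeated $\kappa$ times, and give them anchor $0$. Choosing the worse sign in each copy proves the theorem. ∎

The theorem has three consequences for deterministic $r$-local methods.

1. Take $s=1$ and use $f(x)-f(x^*)\ge\lambda\|x-x^*\|_2^2$. For $n\ge16r$, the worst-case duality gap is at least $\sum_i\kappa_i^2/(1536\lambda r^2)$.
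2. Take $s=\lfloor\log_2(n/(8r))\rfloor$. For $\log_2n\le r\le\sqrt n/16$, the worst-case error in the maximum norm is at least $\kappa\log_2n/(16\lambda r)$.
3. For every admissible $s$, the worst-case value of $(\frac1n\sum_i|x_i-x_i^*|^s)^{1/s}$ is at least $\kappa s/(192\lambda r)$.

When $k\ge\log_2n$, our algorithms with the layering of Lemma 2.2(b) are $O(k)$-local. In the ranges above, both estimates in (1.4) and the moment estimate of Theorem 5.3 are therefore optimal up to constant factors.

All results are stated for exact arithmetic. We have not optimized the constants in Sect. 5, and we have not tested the algorithms on placement benchmarks.

## References

[1] Barenboim, L., Elkin, M.: Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. Distrib. Comput. **22**, 363–379 (2010)

[2] Brucker, P.: An $O(n)$ algorithm for quadratic knapsack problems. Oper. Res. Lett. **3**(3), 163–166 (1984)

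[3] Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)

[4] Chen, J.-L., Cui, Y., Zhu, W.-X.: Nesterov's smoothing and excessive gap methods for an optimization problem in VLSI placement. J. Oper. Res. Soc. China **2** (2014)

[5] Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. In: FOCS (2022)

[6] Christiansen, A.B., van der Hoog, I., Rotenberg, E.: Local density and its distributed approximation. arXiv:2411.12694 (2024)

[7] Cohen, M.B., Mądry, A., Tsipras, D., Vladu, A.: Matrix scaling and balancing via box constrained Newton's method and interior point methods. In: FOCS (2017)

[8] De Giorgi, E.: Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. Mem. Accad. Sci. Torino **3**, 25–43 (1957)

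[9] Ene, A., Nguyen, H.L.: Random coordinate descent methods for minimizing decomposable submodular functions. In: ICML (2015)

[10] Harb, E., Quanrud, K., Chekuri, C.: Faster and scalable algorithms for densest subgraph and decomposition. In: NeurIPS (2022)

[11] Hein, M., Setzer, S., Jost, L., Rangapuram, S.S.: The total variation on hypergraphs – learning on hypergraphs revisited. In: NIPS (2013)

[12] Hochbaum, D.S.: An efficient algorithm for image segmentation, Markov random fields and related problems. J. ACM **48**(4), 686–701 (2001)

[13] Jung, A., Hero, A.O., Mara, A., Jahromi, S., Heimowitz, A., Eldar, Y.C.: Semi-supervised learning in network-structured data via total variation minimization. arXiv:1901.09838 (2019)

[14] Kim, M.C., Lee, D.J., Markov, I.L.: SimPL: an effective placement algorithm. IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst. **31**(1), 50–60 (2012)

[15] Li, P., Milenkovic, O.: Revisiting decomposable submodular function minimization with incidence relations. In: NeurIPS (2018)

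[16] Matula, D.W., Beck, L.L.: Smallest-last ordering and clustering and graph coloring algorithms. J. ACM **30**(3), 417–427 (1983)

[17] Möllenhoff, T., Ye, Z., Wu, T., Cremers, D.: Combinatorial preconditioners for proximal algorithms on graphs. arXiv:1801.05413 (2018)

[18] Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**(1), 127–152 (2005)

[19] Nesterov, Y.: Excessive gap technique in nonsmooth convex minimization. SIAM J. Optim. **16**(1), 235–249 (2005)

[20] Nguyen, T.D., Ene, A.: Multiplicative weights update, area convexity and random coordinate descent for densest subgraph problems. In: ICML (2024)

[21] Nishihara, R., Jegelka, S., Jordan, M.I.: On the convergence rate of decomposable submodular function minimization. In: NIPS (2014)

[22] Pock, T., Chambolle, A.: Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In: ICCV (2011)

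[23] Sherman, J.: Area-convexity, $l_\infty$ regularization, and undirected multicommodity flow. In: STOC (2017)

[24] Tseng, P.: On accelerated proximal gradient methods for convex-concave optimization. Manuscript (2008)

[25] Wice, A.: Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496 (2026)
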